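# Speed versus Accuracy in Three-term and Two-term Recurrences with Explicitly Computed Residuals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local rounding errors can be strongly amplified when the iterates of a Krylov space solver come from a three-term recurrence. We determine how much of this amplification can be removed by choosing the coefficients freely and computing every residual explicitly. The matrices are symmetric positive definite with condition number at most $\kappa$. The local errors are restricted only in norm, and we measure their largest effect on the true residual during the run.

We show that a convergence rate of order $\kappa^{-1/2}$ forces a worst-case amplification of order at least $\kappa^{1/3}$. This holds for all real coefficients, and also for coupled two-term recurrences. A version of the bound covers adaptively chosen coefficients. The exponent is sharp: we construct a periodic recurrence with a rate of this order and amplification $O(\kappa^{1/3}\log^4\kappa)$, whereas the Chebyshev iteration has amplification at least $\sqrt\kappa/6$. For prescribed coefficients and independent errors of mean zero, the optimal order is $\kappa^{1/4}$.

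**Keywords**

Krylov space method, three-term recurrence, Chebyshev iteration, residual gap, roundoff, lower bound

## 1 Introduction

Many solvers for a linear system $Ax=b$ form their iterates $x_n$ from residuals $r_n$ by the three-term recurrence

$$x_{n+1}:=x_n+\theta_n(x_n-x_{n-1})+\omega_nr_n,\qquad\theta_0=0,\tag{1.1}$$

or by the equivalent coupled two-term recurrences

$$\Delta x_n:=\theta_n\Delta x_{n-1}+\omega_nr_n,\qquad x_{n+1}:=x_n+\Delta x_n .\tag{1.2}$$

The Richardson iterations of first and second order, the Chebyshev iteration and the conjugate gradient (CG) method differ only in the real coefficients $\omega_n,\theta_n$. We take $A$ symmetric with spectrum in $[\mu,1]$, where $\kappa\equiv1/\mu\ge2$.

When $r_n$ is itself updated by a recurrence, roundoff opens a gap between $r_n$ and $b-Ax_n$. Greenbaum [3] showed that for the usual two-term implementations this gap is a sum of local errors. Gutknecht, Paige and Strakoš [4], see also [6], showed that in three-term implementations the local errors are multiplied by sums of products of the $\theta_n$. They named the Chebyshev iteration as one of the few methods for which these products must stay moderate.

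Their analysis takes the coefficients as given. We ask how accurate a method of the form (1.1) or (1.2) can be made when the coefficients are at our disposal. With recursive residuals, the worst-case gap is of the order of at least $\sqrt\kappa$ local errors for every choice (Section 2.2). We therefore give the method the further advantage of evaluating $r_n:=b-Ax_n$ in every step.

In exact arithmetic $r_N=P_N(A)r_0$ for a polynomial $P_N$. We define the *speed-up* $s$ of an $N$-step method by

$$\max_{[\mu,1]}|P_N|=\exp(-sN/\kappa).\tag{1.3}$$

For periodic coefficients, $N$ is the period. The stationary first order Richardson iteration has $s$ of order one at best, and the Chebyshev iteration has $s\approx2\sqrt\kappa$.

Let $M_w$ be the worst-case factor by which norm-bounded local errors are amplified in the true residuals. Let $M_r$ be the corresponding root mean square factor for independent errors of mean zero. Both are maxima over the run, and are defined precisely in Section 3. We prove that every method (1.1) or (1.2) with $s>0$ satisfies

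$$M_w\ge(s/32)^{2/3},\qquad M_r\ge(s/32)^{1/2}.\tag{1.4}$$

For speed-ups from order one to order $\sqrt\kappa$, the second bound is attained up to a constant, and the first up to a factor $O(\log^4\kappa)$. Thus with explicit residuals the two forms have the same optimal exponents, and the Chebyshev iteration does not attain the worst-case one.

The closest earlier results concern particular methods or constant coefficients. Woźniakowski [11] showed that the Chebyshev method is numerically stable but need not produce residuals at roundoff level. Gutknecht and Röllin [5] compared six implementations of it, with recursive and with explicit residuals. Mohammadi, Razaviyayn and Jovanović [8] and Van Scoy and Lessard [10] studied the tradeoff between rate and the variance of the error under random noise, for constant coefficients.

For varying coefficients, Agarwal, Goel and Zhang [1] bounded the effect of perturbations on the first order Richardson iteration in the ordering of Lebedev and Finogenov [7]. Pasechnyuk-Vilensky and Takáč [9] used the freedom in (1.1) to reduce the sensitivity of the last iterate to changes in $A$. Devolder, Glineur and Nesterov [2] proved that fast methods for general smooth convex functions must accumulate errors, in a different oracle model. We know of no earlier sharp bound on the residuals that covers all coefficient sequences in (1.1).

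Two restrictions should be kept in mind. First, the lower bounds use perturbations of the size of rounding errors, and we do not claim that a particular machine produces them. They limit every analysis that relies only on norm bounds for the local errors. Second, they concern the run as a whole. Selected iterates can be much more accurate.

## 2 Background theory

Norms are Euclidean unless indicated otherwise. We write $X\lesssim Y$ if $X\le cY$ for an absolute constant $c$.

### 2.1 Residual polynomials and associated polynomials

The residual polynomials satisfy $P_0=1$ and

$$P_{n+1}=P_n+\theta_n(P_n-P_{n-1})-\omega_n\lambda P_n .\tag{2.1}$$

For $j\ge1$, the associated polynomials $Q_{j,n}$ satisfy the same recurrence for $n\ge j$, with $Q_{j,j-1}=0$ and $Q_{j,j}=1$. They describe how a perturbation of $x_j$ reaches $x_n$.

In the notation of [4], $\omega_n=-1/\gamma_n$ and $\theta_n=\beta_{n-1}/\gamma_n$. The vector $\Delta x_n=\omega_np_n$ is the scaled direction vector, which is the increment in Rutishauser's variant.

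### 2.2 Recursively computed residuals

If the residuals are recursive, an error in $x_j$ is not fed back. In (1.1) it reaches $x_N$ multiplied by

$$Q_{j,N}(0)=1+\theta_j+\theta_j\theta_{j+1}+\dots+\theta_j\cdots\theta_{N-1},$$

which is the factor found in [4]. The local error bounds there allow an error of size $(1+|\theta_{j-1}|)\delta$ in $x_j$, where $\delta$ is the error made in storing an iterate. Since $Q_{j,N}(0)-\theta_jQ_{j+1,N}(0)=1$ for $j<N$,

$$\sum_{j=1}^N(1+|\theta_{j-1}|)\,|Q_{j,N}(0)|\ge N .$$

Errors of suitable signs along an eigenvector for the eigenvalue 1 therefore produce a gap of at least $N\delta$. The same holds for (1.2), where the storage errors simply add. Halving the residual on all of $[\mu,1]$ requires $N\gtrsim\sqrt\kappa$.

### 2.3 Polynomials without small zeros

We will show that an accurate method has no zeros of $P_n$ near the origin. Here we derive what this implies for its speed.

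Let $\rho>0$. Let $P$ be a real polynomial of degree at most $N$ with $P(0)=1$ and no zeros in the disc $|z|\le\rho$. Let $\mu=\lambda_0<\dots<\lambda_N=1$ be the extremal points of the Chebyshev polynomial $T_N$ transplanted to $[\mu,1]$, and let $\ell_k$ be the Lagrange polynomials for these nodes.

The nodes are positive, so $|\ell_k(z)|\le|\ell_k(-\rho)|$ in the disc. The numbers $\ell_k(-\rho)$ alternate in sign, and hence

$$\Gamma\equiv\sum_k|\ell_k(-\rho)|=T_N\Big(1+2\,\frac{\rho+\mu}{1-\mu}\Big)\le\exp\Big(2N\sqrt{\frac{\rho+\mu}{1-\mu}}\Big).$$

Define weights of sum one, and a corresponding norm, by

$$\sigma_0\equiv\frac12+\frac{|\ell_0(-\rho)|}{2\Gamma},\qquad\sigma_k\equiv\frac{|\ell_k(-\rho)|}{2\Gamma}\quad(k\ge1),\qquad\|P\|_\sigma^2\equiv\sum_k\sigma_kP(\lambda_k)^2 .\tag{2.2}$$

Let $\tau$ be either $\max_{[\mu,1]}|P|$ or $\sqrt2\,\|P\|_\sigma$. In both cases $|P(\mu)|\le\tau$, and interpolation gives $|P(z)|\le\Gamma\tau$ in the disc. Thus $u\equiv\log(\Gamma\tau/|P|)$ is harmonic and nonnegative there. If $\rho>\mu$, Harnack's inequality yields

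$$\log(\Gamma\tau)=u(0)\ge\frac{\rho-\mu}{\rho+\mu}\,u(\mu)\ge\frac{\rho-\mu}{\rho+\mu}\log\Gamma .$$

If $\rho\le\mu$, the inequality between the outer terms is trivial. In either case $\log\tau\ge-2\mu(\rho+\mu)^{-1}\log\Gamma$, so that

$$\min\Big\{\max_{[\mu,1]}|P|,\ \sqrt2\,\|P\|_\sigma\Big\}\ge\exp\Big(-\frac{4N}{(\kappa-1)\sqrt\rho}\Big).\tag{2.3}$$

## 3 Local roundoff

From now on the residuals are explicit. The computed residual is $r_n=b-Ax_n+g_n$, and an error $h_n$ is added when $x_n$ is stored, for $n\ge0$. Near the solution the usual bounds for both errors are of order $\delta=\epsilon\|x\|$, where $\epsilon$ is the roundoff unit. Leaving out other local errors only strengthens a lower bound. For the method of Theorem 4 in the form (1.1), we include them at the end of Section 6.

Let $y_n$ be the difference between $x_n$ and the iterate that the same coefficients give without errors. Then $y_0=h_0$, and (1.1) gives

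$$y_{n+1}=y_n+\theta_n(y_n-y_{n-1})+\omega_n(g_n-Ay_n)+h_{n+1}.\tag{3.1}$$

With $d_n$ denoting the error in $\Delta x_n$, (1.2) gives

$$d_n=\theta_nd_{n-1}+\omega_n(g_n-Ay_n),\qquad y_{n+1}=y_n+d_n+h_{n+1}.\tag{3.2}$$

In both cases

$$y_n=P_n(A)h_0+\sum_{j=1}^nQ_{j,n}(A)\,l_j,\tag{3.3}$$

where $l_{j+1}=\omega_jg_j+h_{j+1}$ for (3.1), and $l_{j+1}=\omega_jg_j+h_{j+1}-\theta_jh_j$ for (3.2).

The *gap* $f_n\equiv-Ay_n$ is the difference between the true residual and the residual that an error-free recurrence would deliver. By linearity we may take $\delta=1$. For given coefficients and either of the two forms, put

$$M_w\equiv\sup\|f_n\|,\qquad M_r\equiv\sup\big(\mathbb E\|f_n\|^2\big)^{1/2}.$$

The suprema are over all steps of the run, all symmetric $A$ of any order with spectrum in $[\mu,1]$, and all errors with $\|g_j\|,\|h_j\|\le1$. For $M_r$ these errors are independent random vectors of mean zero. Both factors are at least one.

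## 4 The gap for arbitrary coefficients

The products of the $\theta_n$ remain important when the residuals are explicit, because one step of (2.1) has determinant $\theta_n$ for every $\lambda$. The same products that speed up convergence near $\lambda=0$ therefore govern the growth of areas at $\lambda=1$.

### 4.1 A recurrence for areas

We work in an eigenspace of dimension $2N+1$ on which $A=I$, with orthonormal basis $e_0,e_0',e_1,e_1',\dots,e_N$. The exterior products of pairs of basis vectors are taken to be orthonormal, so $\|u\wedge v\|$ is the area spanned by $u$ and $v$.

Put $v_n\equiv y_n$ for (3.1) and $v_n\equiv-d_n$ for (3.2). For $0\le n<N$ let

$$\tilde y_{n+1}\equiv y_{n+1}-h_{n+1},\qquad\tilde w_n\equiv v_n\wedge\tilde y_{n+1},\qquad w_n\equiv v_n\wedge y_{n+1},\qquad W_n\equiv\|w_n\|,$$

and let $w_{-1}=0$. For (3.2), note that $\tilde w_n=y_n\wedge d_n$ and $w_{n-1}=y_n\wedge d_{n-1}$. Since $y_n\wedge y_n=0$, both forms give

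$$\tilde w_n=\theta_nw_{n-1}+\omega_n\,y_n\wedge g_n,\qquad w_n=\tilde w_n+v_n\wedge h_{n+1}.\tag{4.1}$$

Fix $\chi\in\{0,\pi/4\}$ and choose the errors

$$h_0=e_0,\qquad g_n=e_n',\qquad h_{n+1}=e_{n+1}\cos\chi+\hat y_{n+1}\sin\chi .\tag{4.2}$$

Here $\hat y_{n+1}$ is the normalized component of $\tilde y_{n+1}$ orthogonal to $v_n$ if $\tilde w_n\ne0$, and is zero otherwise. By induction, $y_n$ involves only the basis vectors up to $e_n$, while $v_n$ and $\tilde y_{n+1}$ involve only those up to $e_n'$. Hence all the errors have norm at most one, and $e_n^Ty_n\ge\cos\chi$.

If $\tilde w_n\neq0$, then $v_n\wedge\hat y_{n+1}$ is a positive multiple of $\tilde w_n$ with norm $\|v_n\|$. So in every case

$$w_n=t_n\tilde w_n+(v_n\wedge e_{n+1})\cos\chi\qquad\text{with }t_n\ge1,\tag{4.3}$$

and the two terms are orthogonal.

Suppose now that $\|y_n\|\le M$ for $0\le n\le N$. Then $M\ge\|y_0\|=1$. We draw three consequences.

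*The areas are bounded.* For (3.1) we have $W_n\le M^2$. For (3.2) we have $w_n=(y_n+h_{n+1})\wedge y_{n+1}$. In both cases

$$W_n\le2M^2 .\tag{4.4}$$

*Old area must be damped.* The two terms of $\tilde w_n$ in (4.1) are orthogonal, so $\|\tilde w_n\|\ge|\theta_n|W_{n-1}$. Also $\|v_n\|\ge W_n/M$. For $\chi=0$, (4.3) gives

$$W_n^2\ge\theta_n^2W_{n-1}^2+W_n^2/M^2 .$$

For $\chi=\pi/4$ and $\tilde w_n\ne0$, it gives

$$W_n\ge\|\tilde w_n\|+\|v_n\|/\sqrt2\ge|\theta_n|W_{n-1}+W_n/(\sqrt2M).$$

If $\tilde w_n=0$, then $\theta_nW_{n-1}=0$. Therefore

$$|\theta_n|W_{n-1}\le qW_n,\qquad q\equiv\begin{cases}1-1/(2M^2),&\chi=0,\\[2pt]1-1/(\sqrt2M),&\chi=\pi/4.\end{cases}\tag{4.5}$$

*The area dominates the accumulated step lengths.* Write $\pi_{j,n}\equiv|\theta_{j+1}\cdots\theta_n|$, with $\pi_{n,n}=1$. By (4.1) and (4.3), the coefficient of $e_j\wedge e_j'$ in $w_j$ is $t_j\omega_j\,e_j^Ty_j$. Each later step $n$ multiplies it by $t_n\theta_n$, because the new terms contain $e_n'$ or $e_{n+1}$. Its modulus in $w_n$ is thus at least $|\omega_j|\pi_{j,n}\cos\chi$.

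On the other hand, $w_n=W_n\,u\wedge u'$ for some orthonormal $u,u'$. The coefficient of $e_j\wedge e_j'$ in $u\wedge u'$ is at most $\|\Pi_ju\|\,\|\Pi_ju'\|$ in modulus, where $\Pi_j$ projects onto the plane of $e_j,e_j'$. These planes are mutually orthogonal, so by the Cauchy–Schwarz inequality the moduli sum to at most one. (This is Wirtinger's inequality.) Hence

$$\sum_{j\le n}|\omega_j|\pi_{j,n}\le W_n/\cos\chi .\tag{4.6}$$

Apply (4.6) at step $k$, then (4.5) repeatedly, and then (4.4). With $V\equiv2M^2/\cos\chi$, the result is

$$\sum_{j\le k}|\omega_j|\pi_{j,n}\le Vq^{\,n-k},\qquad0\le k\le n<N .\tag{4.7}$$

### 4.2 The zeros of the residual polynomials

Inequality (4.7) involves only the coefficients. We now use it for complex $\lambda$ with

$$|\lambda|\le\rho\equiv\frac{1-q}{4V}=\begin{cases}1/(16M^4),&\chi=0,\\[2pt]1/(16M^3),&\chi=\pi/4.\end{cases}\tag{4.8}$$

By (2.1), the ratios $z_n\equiv(P_{n+1}-P_n)/P_n$ satisfy

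$$z_n=\theta_n\frac{z_{n-1}}{1+z_{n-1}}-\omega_n\lambda,\qquad z_{-1}=0 .$$

Assume that $|z_j|\le(1-q)/2$ for all $j<n$. Then $P_0,\dots,P_n$ do not vanish at $\lambda$, and $|1+z_j|^{-1}\le t\equiv2/(1+q)$. Writing $t^{n-j}=1+(t-1)\sum_{i=1}^{n-j}t^{i-1}$ and using (4.7), we find

$$|z_n|\le\rho\sum_{j\le n}|\omega_j|\pi_{j,n}t^{n-j}\le\rho V\Big(1+(t-1)\sum_{i\ge1}t^{i-1}q^i\Big)=\rho V(1+q)\le\frac{1-q}2 .$$

By induction, none of $P_1,\dots,P_N$ vanishes in the disc (4.8).

For $\chi=\pi/4$ we may take $M=M_w$. For $\chi=0$ the errors (4.2) are distinct basis vectors. Replace them by a single unit eigenvector multiplied by independent random signs. Then $\|y_n\|^2$ becomes $\mathbb E\|f_n\|^2$, so we may take $M=M_r$. Together with (2.3), this proves the following.

**Theorem 1.** *Consider $N$ steps of (1.1) or (1.2) with explicit residuals and any prescribed real coefficients. Every zero $\zeta$ of $P_1,\dots,P_N$ satisfies*

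$$M_w\ge(16|\zeta|)^{-1/3},\qquad M_r\ge(16|\zeta|)^{-1/4}.$$

*If $|P_N|\le\tau<1$ on $[\mu,1]$, then*

$$N\ge\frac{\kappa-1}{16\,M_w^{3/2}}\log\frac1\tau,\qquad N\ge\frac{\kappa-1}{16\,M_r^{2}}\log\frac1\tau .$$

Since $\kappa\le2(\kappa-1)$, this contains (1.4).

## 5 Particular cases

### 5.1 Coefficients chosen during the run

In CG and related methods, $\omega_n$ and $\theta_n$ depend on the computed vectors. The errors (4.2) allow for this. The error $g_n$ is fixed in advance, and $h_{n+1}$ is determined only after $\omega_n$ and $\theta_n$ have been chosen.

Given $N$ and $M$, take the nodes and weights of (2.2) with $\rho=1/(16M^3)$. Let

$$A=I_{2N+1}\oplus\operatorname{diag}(\lambda_0,\dots,\lambda_N),$$

and let the residual of the unrounded starting vector be $0\oplus R\,(\sqrt{\sigma_0},\dots,\sqrt{\sigma_N})^T$. Apply the errors (4.2), scaled by $\delta$, in the first block and none in the second. For the coefficients actually used,

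$$\|b-Ax_n\|^2=\|y_n\|^2+R^2\|P_n\|_\sigma^2 .$$

If the left side never exceeds $(M\delta)^2$, then Section 4 shows that (2.3) applies to every $P_n$.

**Theorem 2.** *Let $N\ge1$, $M\ge2$ and $R,\delta>0$. There are a system of order $3N+2$ with extreme eigenvalues $\mu$ and $1$, and a starting vector with residual norm $R$, that have the following property. For every rule that determines real $\omega_n,\theta_n$ from $A$, $b$ and the computation up to $r_n$, there are local errors of norm at most $\delta$ such that either $\|b-Ax_n\|>M\delta$ for some $n\le N$, or*

$$\|b-Ax_n\|\ge\frac R{\sqrt2}\exp\Big(-\frac{16NM^{3/2}}{\kappa-1}\Big)\qquad\text{for all }n\le N .$$

For example, no rule can guarantee to reduce the residual from $M\delta/2$ to $M\delta/4$ within $(\kappa-1)/(50M^{3/2})$ steps while never letting it exceed $M\delta$. To do so in $O(\sqrt\kappa)$ steps requires $M\gtrsim\kappa^{1/3}$.

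### 5.2 The Chebyshev iteration

For the Chebyshev iteration on $[\mu,1]$, continued indefinitely,

$$\theta_n\to\theta\equiv\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2\ge1-\frac4{\sqrt\kappa}.$$

Take $\chi=\pi/4$ and $M=M_w$. By (4.6), $W_0>0$. If $\theta>q$, then (4.5) makes $W_n$ unbounded, contrary to (4.4). Hence $\theta\le q$, which gives

$$M_w\ge\frac1{\sqrt2\,(1-\theta)}\ge\frac{\sqrt\kappa}6 .\tag{5.1}$$

The same holds for the optimal second order Richardson iteration. It remains to decide whether the exponent $1/3$ in Theorem 1 can be raised to $1/2$. The next section shows that it cannot.

## 6 Recurrences that attain the bounds

Fix an integer $J\ge0$ with $4^J\le\kappa$. We aim at a speed-up of order $2^J$.

For $\lambda\in[0,1]$ write $1-\lambda=\cos\phi$, so that $\sqrt{2\lambda}\le\phi\le\frac\pi2\sqrt\lambda$. Put $U_k\equiv\sin((k+1)\phi)/\sin\phi$, regarded as a polynomial in $\lambda$. In particular $U_{-1}=0$ and $U_{-2}=-1$. For $k\ge0$,

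$$|U_k|\le\min(k+1,\lambda^{-1/2}),\qquad|U_k-U_{k-1}|=\frac{|\cos(k+\frac12)\phi|}{\cos(\phi/2)}\le\sqrt2 .\tag{6.1}$$

A *segment* is a finite coefficient sequence that begins with $\theta_0=0$. When segments are run one after another, their residual polynomials multiply. We write segments from left to right in the order of execution.

### 6.1 Independent errors

Here a restarted Chebyshev recurrence of the second kind is enough. Let $L=2^{J+1}-1$, and repeat the segment

$$\theta_n=\frac n{n+2},\qquad\omega_n=\frac{2(n+1)}{n+2},\qquad0\le n<L.\tag{6.2}$$

Within one period, $P_n=U_n/(n+1)$ and $Q_{j,n}=(j+1)U_{n-j}/(n+1)$. Put $\xi\equiv\min(1,4^J\lambda)$. By (6.1), $|P_n|\le1$ and

$$|\lambda Q_{j,n}|^2\le\lambda\min(1,L^2\lambda)\le4\xi^2 .$$

Moreover, $P_L=\prod_{i=0}^J\cos2^i\phi$ satisfies $P_L^2\le1-\frac34\xi$. For $\xi=1$ this follows from (6.1). For $\xi<1$ we have $2^J\phi\le\pi/2$, and it follows from the last factor and $\sin t\ge2t/\pi$.

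Consider a local error whose own period is followed by $k$ complete periods. It enters $f_n$ with a factor of at most $\max_\xi2\xi e^{-3k\xi/8}\lesssim1/(k+1)$. The squares of all these factors sum to $O(L)$. The sum in (3.3) splits into at most three sums of independent terms, and we obtain:

**Theorem 3.** *The periodic method (6.2) has speed-up at least $2^J/6$, and $M_r\lesssim2^{J/2}$ in both forms (1.1) and (1.2).*

### 6.2 A long step made of short ones

A Richardson step of length $D$ creates a zero at $1/D$ and amplifies errors by about $D$. By Theorem 1, any segment with this zero amplifies them by order at least $D^{1/3}$. We construct one that comes within a logarithm of this.

For $D\ge1/2$ put $L\equiv\max(1,\lfloor(D/2)^{1/3}\rfloor)$. The *pulse* $\mathcal K(D)$ is the segment with

$$\theta_n=(1+1/n)^2,\qquad\omega_n=2(1+1/n),\qquad1\le n<L,\tag{6.3}$$

and with $\omega_0$ chosen so that $P_L(1/D)=0$. Its products of multipliers grow quadratically.

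The recurrence is solved by a discrete Darboux transformation. If $u_{n+1}=2(1-\lambda)u_n-u_{n-1}$, then

$$Y_n\equiv(n+1)u_n-nu_{n+1}\qquad\text{satisfies}\qquad Y_n-Y_{n-1}=2\lambda nu_n .\tag{6.4}$$

Substitution shows that $Y_n$ solves (2.1) for $n\ge1$ with the coefficients (6.3). Comparing initial values, we get

$$\begin{aligned}Y_n&=P_n&&\text{for }u_n=-\tfrac12\omega_0U_{n-1}-U_{n-2},\\ Y_n&=2j\lambda Q_{j,n}&&\text{for }u_n=U_{n-j}-(1-1/j)U_{n-j-1}.\end{aligned}\tag{6.5}$$

In particular $P_L=1-\lambda G$, where

$$G=\sum_{i=1}^Li\,(\omega_0U_{i-1}+2U_{i-2})\equiv\sum_{i=1}^LG_iU_{i-1}.$$

*The coefficients are bounded.* If $L=1$, then $\omega_0=D<16$. Let $L\ge2$, so that $2L^3\le D<\frac{27}4L^3$, and put $\lambda_*\equiv1/D$. At $\lambda_*$ we have $L\phi\le\pi/2$. Hence for $0\le i\le L$ the numbers $U_{i-1}(\lambda_*)$ increase with $i$ and lie in $[2i/\pi,i]$.

For $\omega_0=1$ this gives $G(\lambda_*)\le\sum(3i^2-2i)\le2L^3\le D$. For $\omega_0=32$ it gives $G(\lambda_*)\ge64L^3/(3\pi)>D$. So the equation $G(\lambda_*)=D$ determines $\omega_0\in[1,32]$, and then every $G_i\ge2$.

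*The pulse reduces the residual at least as much as the Richardson step.* We claim that

$$|P_L(\lambda)|\le|1-D\lambda|,\qquad0\le\lambda\le1 .\tag{6.6}$$

This is clear for $L=1$. For $L\ge2$, the polynomial $Z\equiv P_L/(1-D\lambda)$ satisfies

$$DZ=G-\lambda_*\frac{G(\lambda)-G(\lambda_*)}{\lambda_*-\lambda}.$$

The generating function $\sum_kU_kt^k=(1-2(1-\lambda)t+t^2)^{-1}$ gives

$$\frac{U_{n-1}(\lambda)-U_{n-1}(\lambda_*)}{\lambda_*-\lambda}=2\sum_{i=1}^{n-1}U_{n-1-i}(\lambda_*)\,U_{i-1}(\lambda).$$

The coefficient of $U_{i-1}$ in $DZ$ is therefore

$$G_i-2\lambda_*\sum_{n>i}G_nU_{n-1-i}(\lambda_*)\ge G_i-2\lambda_*G(\lambda_*)=G_i-2\ge0 .$$

Each $|U_k|$ is largest at $\lambda=0$. Thus $|Z|\le Z(0)=1$, which is (6.6).

*The amplification is small.* By (6.1), the sequences $u_n$ in (6.5) satisfy $|u_n|\lesssim n$ and $|u_{n+1}-u_n|\lesssim1$, for $n\ge1$ and $n\ge j$ respectively. So (6.4) gives $|Y_n|\lesssim n$ and $|Y_n-Y_{n-1}|\lesssim\lambda n^2$. For $1\le j\le n\le L$ it follows that

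$$|P_n|\lesssim\min(1+D\lambda,\,D^{1/3}),\qquad|\lambda Q_{j,n}|\lesssim\frac1j\min(D\lambda,\,D^{1/3}).\tag{6.7}$$

### 6.3 The order of the pulses

We start from the dyadic factorization of Chebyshev polynomials used by Lebedev and Finogenov [7], in the reversed order considered in [1]. We replace each step by a pulse, and insert additional damping before the long steps.

The polynomials

$$F_{k,\psi}\equiv\frac{\cos2^k\phi-\cos\psi}{1-\cos\psi}\qquad\text{satisfy}\qquad F_{k,\psi}=F_{k-1,\pi-\psi/2}\,F_{k-1,\psi/2},$$

and $|F_{k,\psi}|\le1$ when $\psi\in[\pi/2,\pi]$. For such $\psi$ and a given $k$, put

$$D\equiv\frac1{1-\cos2^{-k}\psi},\qquad\psi_j\equiv\pi-2^{j-k}\psi\quad(j<k),\qquad E_i\equiv\prod_{0\le j<i}F_{j,\psi_j}.$$

All $\psi_j$ lie in $[\pi/2,\pi]$. Repeated factorization gives $E_i\,(1-D\lambda)=F_{i,2^{i-k}\psi}$ for $0\le i\le k$. Since $4^{-j}\le1-\cos2^{-j}\psi\le5\cdot4^{-j}$ for $j\ge0$, we have $\max(\frac12,\frac154^k)\le D\le4^k$. For the same reason, on $[0,1]$,

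$$|E_i|\le1,\qquad|E_i\,(1-D\lambda)|\le2\cdot4^{k-i},\qquad|E_i|\,D\lambda\le3\cdot4^{k-i}.\tag{6.8}$$

We also need

$$\Phi_k\equiv\prod_{i=0}^kF_{i,\pi}=\prod_{i=0}^k\cos^22^{i-1}\phi=\frac{\sin^22^k\phi}{2\cdot4^k\lambda}\le1-\tfrac15\min(1,4^k\lambda).\tag{6.9}$$

The inequality follows from the closed form if $4^k\lambda\ge1$, and from the last factor otherwise. For $k<0$ let $\Phi_k\equiv1$.

Put $H\equiv\lceil\log_2(J+2)\rceil$. For $0\le k\le J$, define *blocks* $\mathcal B_{k,\psi}$ of level $k$ and damping segments $\mathcal C_k$ by

$$\mathcal B_{k,\psi}\equiv\mathcal B_{k-1,\psi_{k-1}}\cdots\mathcal B_{0,\psi_0}\;\mathcal C_{k-H}\;\mathcal K(D),\qquad\mathcal C_k\equiv\mathcal B_{k,\pi}\,\mathcal B_{k,\pi}\,\mathcal C_{k-1},\tag{6.10}$$

where $\mathcal C_k$ is empty for $k<0$. Our method is the periodic repetition of $\mathcal C_J$.

For a sequence $\mathcal S$ of pulses, let $\hat P^{\mathcal S}$ be the product of their factors $1-D\lambda$. By (6.6), its modulus bounds that of the residual polynomial of $\mathcal S$. Induction in (6.10) gives, on $[0,1]$,

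$$|\hat P^{\mathcal B_{k,\psi}}|\le|F_{k,\psi}|\le1,\qquad|\hat P^{\mathcal C_k}|\le\Phi_k^2 .\tag{6.11}$$

Next we count steps. Let $N_k$ be the sum, over $i\le k$, of the largest length of a block of level $i$. From (6.10),

$$N_k\le2N_{k-1}+2N_{k-H}+4^{k/3}.$$

Dividing by $2^k$ and using induction, we find for $k\le J$ that

$$2^{-k}N_k\le(1+2^{1-H})^k\sum_{i=0}^k2^{-i/3}\le40 .\tag{6.12}$$

One period thus has at most $80\cdot2^J$ steps. By (6.9) and (6.11), its residual polynomial is at most $\exp(-\frac254^J/\kappa)$ in modulus on $[\mu,1]$. The speed-up is at least $2^J/200$.

### 6.4 Accumulation of the local errors

Fix an interval $I=[4^{-m},4^{1-m}]$ with $m\ge1$, and let $\|\cdot\|_I$ be the maximum norm on it. For a segment $\mathcal S$ of length $|\mathcal S|$, define

$$\nu_n(\mathcal S)\equiv\sum_{j=1}^n\|\lambda Q_{j,n}\|_I,\qquad\nu(\mathcal S)\equiv\nu_{|\mathcal S|}(\mathcal S).$$

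All our estimates use the rule

$$\nu_{|\mathcal S|+n}(\mathcal S\mathcal S')\le\nu(\mathcal S)\,\|P_n^{\mathcal S'}\|_I+\nu_n(\mathcal S').$$

Put $\Lambda\equiv J+1$ and $\eta_k\equiv\min(4^{k-m},4^{k/3})$. The $\eta_k$ grow at least geometrically, so $\sum_{i\le k}\eta_i\lesssim\eta_k$. By (6.7), the closing pulse of a block of level $k$ satisfies

$$\|P_n\|_I\lesssim1+\eta_k,\qquad\nu_n\lesssim\Lambda\min(4^{-m}D,D^{1/3})\le\Lambda\eta_k .\tag{6.13}$$

Let $a_k\equiv\sup_\psi\nu(\mathcal B_{k,\psi})$. Let $a_k'$ be the same supremum for the block without its closing pulse, and let $c_k\equiv\nu(\mathcal C_k)$.

*Levels $k<m$.* Every pulse in such a block has $D\lambda\le1$ on $I$, so a completed pulse does not amplify earlier errors. By (6.13), $a_k$ and $a_k'$ are $\lesssim\Lambda4^{-m}\sum D$, where the sum is over the pulses of the block.

This sum equals $|\hat P'(0)|$. Markov's inequality states that $|p'(0)|\le2(\deg p)^2\max_{[0,1]}|p|$. With (6.11) and (6.12), it shows that the sum is $\lesssim4^k$. Thus

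$$a_k,\ a_k'\lesssim\Lambda4^{k-m},\qquad k<m .\tag{6.14}$$

*The damping segments.* By (6.9), $\|\Phi_{i-1}\|_I\le\min(1,2\cdot4^{m-i})$. Hence

$$c_k\le2\sum_{i\le k}a_i\|\Phi_{i-1}\|_I^2\le2\sum_{i\le k,\ i<m}a_i+8\sum_{m\le i\le k}16^{m-i}a_i .\tag{6.15}$$

For $k\ge m$, (6.10) and (6.11) give

$$\nu(\mathcal B_{k,\psi})\le\sum_{i<k}a_i\,\|E_i\,(1-D\lambda)\|_I+c_{k-H}\|1-D\lambda\|_I+\nu(\mathcal K(D)).$$

We use $\|1-D\lambda\|_I\le4^{k-m+1}$ for the terms with $i<m$ and for the middle term, and (6.8) for the terms with $i\ge m$. By (6.13)–(6.15), the numbers $\alpha_t\equiv a_{m+t}/(\Lambda4^t)$ then satisfy

$$\alpha_t\le c+\sum_{0\le i<t}(2+32\cdot4^{-i})\,\alpha_i$$

with an absolute constant $c$. By induction, $\alpha_t\le c\prod_{0\le i<t}(3+32\cdot4^{-i})\lesssim3^t$. So $a_k\lesssim\Lambda12^{k-m}$ for $k\ge m$. Since $12<16$, (6.15) now yields

$$c_k\lesssim\Lambda\min(1,4^{k-m}).\tag{6.16}$$

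*The error entering a pulse.* Let $k\ge m$. By (6.8) and $D\ge4^k/5$, we have $\|E_i\|_I\le\min(1,15\cdot4^{m-i})$. Therefore

$$a_k'\le\|\Phi_{k-H}\|_I^2\sum_{i<k}a_i\min(1,15\cdot4^{m-i})+c_{k-H}\lesssim\Lambda\,3^{k-m}\min(1,16^{m+H-k})+\Lambda\lesssim\Lambda3^H .$$

Together with (6.14), this gives $a_k'\lesssim\Lambda3^H\min(1,4^{k-m})$ at every level. By (6.13), at each step $n$ of the closing pulse,

$$\nu_n(\mathcal B_{k,\psi})\lesssim\Lambda3^H\eta_k .\tag{6.17}$$

*An arbitrary step.* Each step $n$ of $\mathcal C_J$ belongs to the closing pulse of exactly one block $\mathcal B$, of level $k$ say. By (6.7) and (6.8), the residual polynomial of $\mathcal B$ stopped at this step is $\lesssim|E_k|(1+D\lambda)\le4$ in modulus.

The part of $\mathcal C_J$ before $\mathcal B$ is a sequence of complete blocks, each with a polynomial bounded by one. At most two blocks of each level come directly from $\mathcal C_J$. Each block of level $k'$ that encloses $\mathcal B$ contributes at most three blocks of each level below $k'$, and the enclosing blocks have distinct levels. Summing (6.17), we obtain

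$$\max_{[0,1]}|P_n|\lesssim1,\qquad\nu_n(\mathcal C_J)\lesssim\Lambda3^H\sum_{k'\le J}\sum_{i\le k'}\eta_i\lesssim\Lambda3^H\eta_J .$$

By (6.9) and (6.16), any number of complete periods has

$$\nu\le\frac{c_J}{1-\|\Phi_J\|_I}\lesssim\Lambda .\tag{6.18}$$

Hence at every step of the periodic method,

$$\sum_{j\le n}\|\lambda Q_{j,n}\|_I\lesssim\Lambda\,(1+3^H\eta_J).\tag{6.19}$$

Finally, the spectrum of $A$ is covered by $\lceil\log_4\kappa\rceil$ intervals $I$. We split (3.3) into the corresponding orthogonal spectral components and apply (6.19) to each. This costs a factor $O(\log^{1/2}\kappa)$. Since $3^H\lesssim\Lambda^{\log_23}$ and $\eta_J\le4^{J/3}$, we have proved the following.

**Theorem 4.** *Let $4^J\le\kappa$. The periodic repetition of $\mathcal C_J$ has coefficients $0\le\theta_n\le4$ and $0<\omega_n\le32$, and speed-up at least $2^J/200$. Its residual polynomials are bounded on $[0,1]$ by an absolute constant. With explicit residuals, in both forms (1.1) and (1.2),*

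$$M_w\lesssim2^{2J/3}\log^4\kappa .$$

*For $J=\lfloor\log_4\kappa\rfloor$, the speed-up is at least $\sqrt\kappa/400$ and $M_w\lesssim\kappa^{1/3}\log^4\kappa$.*

This bound carries over to (1.1) in floating-point arithmetic, barring overflow and underflow. Because the coefficients are bounded, all errors of one step, including those in the coefficients, combine into

$$\|l_{n+1}\|\le c_A\,\epsilon\max(\|x\|,\|x_n\|,\|x_{n-1}\|).$$

Here $c_A\lesssim1+p\,\|\,|A|\,\|$ if $A$ has at most $p$ nonzeros per row and $p\epsilon\le1/2$. Dividing (6.19) by $4^{-m}$ and using $\eta_J\le4^{J-m}$ shows that the sum in (3.3) has norm $\lesssim\kappa\log^4\kappa\,\max_j\|l_j\|$.

Suppose that $c_A\epsilon\kappa\log^4\kappa$ is below a suitable absolute constant. Induction on $n$ then gives $\|x_n\|\lesssim\|x\|+\|x_0\|$. For $J=\lfloor\log_4\kappa\rfloor$ it follows that

$$\limsup_{n\to\infty}\|b-Ax_n\|\lesssim c_A\,\epsilon\,\kappa^{1/3}\log^4\kappa\;(\|x\|+\|x_0\|).$$

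## 7 Conclusions

For positive definite systems, explicit residuals and norm-bounded local errors, no choice of coefficients makes (1.1) or (1.2) both fast and free of amplification. At a speed of the order of Chebyshev's, the best worst-case amplification over the run is $\kappa^{1/3}$ up to logarithmic factors. For independent errors of mean zero it is of order $\kappa^{1/4}$. The cause is the products of multipliers identified in [4]. With explicit residuals they act on areas, and they do so in the two-term form as well.

The method of Theorem 4 serves to determine the exponent. Its constants are large, and we do not propose it for practical use. It also shows why the lower bounds must refer to the whole run: by (6.18), the amplification at the ends of its periods is only $O(\log^{3/2}\kappa)$.

We have not determined whether a logarithmic factor is necessary in Theorem 4. Methods that mix recursive and explicit residuals, and methods with longer recurrences, are not covered by our lower bounds.
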